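\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\UU{{\mathbb U}}
\def\KK{{\mathbb K}}
\def\RR{{\mathbb R}}
\def\1{{\bf 1}}
\def\dd{{\rm d}}
\def\qed{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On frequency estimators for a periodic ergodic diffusion:
a short proof of the limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an ergodic diffusion whose trend contains a periodic signal of
unknown frequency. H\"opfner and Kutoyants showed that the maximum likelihood
and Bayesian estimators converge in law, with all moments and uniformly on
compacts, at the rate $T^{3/2}$ if the signal is smooth and at the rate $T^2$
if it has a jump. We obtain both theorems from one short argument. It is based
on a bound and a limit for the quadratic variation of the log-likelihood, and
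needs only standard facts of probability theory.
\end{abstract}

\section{Introduction}

Suppose that a periodic signal $S(\vartheta t)$ of known shape is received in
noise during a long time $[0,T]$, and that its frequency
$\vartheta\in\Theta=(\alpha,\beta)$, $0<\alpha<\beta<\infty$, has to be
recovered. An error $\delta$ in the frequency displaces the phase at the end of
the record by $\delta T$, so the attainable precision is unusually high. For a
smooth signal in white Gaussian noise, Ibragimov and Khasminskii \cite{IH81}
found that the maximum likelihood estimator (MLE) satisfies
$$
\Ex_\vartheta(\hat\vartheta_T-\vartheta)^2\sim c\,T^{-3}.
$$
Kutoyants \cite{Kut98} obtained the same order for a Poisson process with smooth
periodic intensity, and the order $T^{-4}$ for an intensity with jumps.

H\"opfner and Kutoyants \cite{HK11,HK12} studied the diffusion model
\begin{equation}\label{sde}
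\dd X_t=[S(\vartheta t)+b(X_t)]\,\dd t+\sigma(X_t)\,\dd W_t,\qquad 0\le t\le T.
\end{equation}
Here $S,b,\sigma$ are known, and $X_0$ is independent of $W$, with a law that
does not depend on $\vartheta$. With respect to the model without signal, the
likelihood is
$$
L(\theta,X^T)=\exp\left\{\int_0^T\frac{S(\theta t)}{\sigma(X_t)^2}
\,[\dd X_t-b(X_t)\dd t]-\int_0^T\frac{S(\theta t)^2}{2\sigma(X_t)^2}\,\dd t
\right\}.
$$
We take its version continuous in $\theta$, whose existence is checked below.
The MLE $\hat\vartheta_T$ is any measurable point of maximum of $L$ on
$[\alpha,\beta]$. The Bayesian estimator (BE) for quadratic loss and a positive
continuous prior density $\pi$ on $\Theta$ is
$$
\tilde\vartheta_T=\frac{\int_\Theta\theta\,\pi(\theta)L(\theta,X^T)\,\dd\theta}
{\int_\Theta\pi(\theta)L(\theta,X^T)\,\dd\theta}.
$$

The first of their two papers gives the finite-dimensional limits of the
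normalized likelihood ratio
$$
Z_T(u)=\frac{L(\vartheta+\varphi_Tu,X^T)}{L(\vartheta,X^T)},\qquad
u\in\UU_T=\left[\frac{\alpha-\vartheta}{\varphi_T},
\frac{\beta-\vartheta}{\varphi_T}\right],
$$
where $\varphi_T=T^{-3/2}$ for a smooth signal and $\varphi_T=T^{-2}$ for a
discontinuous one. The second proves the limit theorems for the estimators,
which are Theorems \ref{T1} and \ref{T2} below. That proof treats the two cases
separately. Besides \cite{HK11}, it relies on an inequality for increments of
roots of likelihood ratios \cite{Kut04}, on two lemmas about separation of
frequencies \cite{IH81,Kut98}, and on five general theorems of \cite{IH81}. We
know of no other proof. Later work concerns other questions: Holbach \cite{Hol}
proved local asymptotic normality jointly in shape and period, and Serra
\cite{Ser} proved a Bernstein--von Mises theorem for a signal of unknown shape
in white noise.

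In the present work both theorems are proved without these results. We work
with $\ln Z_T$ rather than with roots of $Z_T$. The martingale part of an
increment $\ln Z_T(u)-\ln Z_T(v)$ has a quadratic variation $Q_T(u,v)$, and we
show that $Q_T$ has nonrandom upper and lower bounds and a nonrandom limit.
The limit gives the weak convergence of $Z_T$. The bounds give
$$
\ln Z_T(u)\le\xi_T-2a|u|^{1/2}\qquad\mbox{for all }u\in\UU_T,
$$
with a single random variable $\xi_T$ having bounded moments. Both normalized
errors are then at most $C(1+\xi_T^2)$, and their limits can be taken path by
path.

Several ideas come from earlier work. The study of estimators through $Z_T$,
and the cutting of $\UU_T$ into intervals of fixed length, are due to Ibragimov
and Khasminskii. Moments of estimators were derived from moment bounds for the
contrast function by Yoshida \cite{Yos} and Nishiyama \cite{Nis}. Kim and
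Pollard \cite{KP} treat points of maximum by almost sure representation. The
intervals $I_k$ in Lemma \ref{L4} and the integration by parts in Lemma
\ref{L6} are taken from \cite{HK11}. Lemma \ref{L5} compares a signal with its
shifts by whole periods of another one, a device also used in
\cite[Proposition 2]{Ser}.

\section{Main results}

We keep the conditions of \cite{HK12} on the equation \eqref{sde}.
\medskip

{\bf A1.} {\it The signal $S$ is bounded and has period $1$. The first three
derivatives of $b$ and $\sigma$ exist and are continuous and bounded.}
\medskip

{\bf A2.} {\it Put $S_-=\min(\inf S,0)$ and $S_+=\max(\sup S,0)$. For some
$\varepsilon>0$ and all sufficiently large $|x|$,}
$$
2x\,\1_{\{x<0\}}S_-+2x\,\1_{\{x>0\}}S_++2xb(x)+\sigma(x)^2<-\varepsilon .
$$

{\bf A3.} $0<\inf\sigma^2\le\sup\sigma^2<\infty$.
\medskip

The process then has an invariant density $f_\vartheta(t,x)$, of period
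$1/\vartheta$ in $t$ \cite{HL}. Write
$$
g(x)=\sigma(x)^{-2},\qquad
m_\vartheta(s)=\int_\RR g(x)\,f_\vartheta(s/\vartheta,x)\,\dd x .
$$
Both functions lie between positive constants, and $g$ is Lipschitz. The last
condition in \cite{HK12} is that the laws of large numbers hold uniformly in
$\vartheta$. We need only the following part of it.
\medskip

{\bf A4.} {\it For each continuous $1$-periodic function $h$ and each
$s\in(0,1)$, in probability and uniformly in $\vartheta$ on compacts of
$\Theta$,}
$$
\frac1T\int_0^Th(\vartheta t)g(X_t)\,\dd t\to\int_0^1h(y)m_\vartheta(y)\,\dd y,
\qquad\frac1n\sum_{k=1}^ng\big(X_{(s+k)/\vartheta}\big)\to m_\vartheta(s).
$$
Condition {\bf A} stands for {\bf A1}--{\bf A4}.

Fix a compact interval $\KK\subset\Theta$. Throughout, the true value
$\vartheta$ belongs to $\KK$ and $T$ is large. The positive constants $c,C,C_p$
do not depend on $T,\vartheta,u,v$ and may change from line to line. The symbols
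$o$ and $O$ refer to $T\to\infty$ with $u,v$ fixed, and are uniform in
$\vartheta\in\KK$.

Put $q=2$ in the smooth case and $q=1$ in the discontinuous case. Let
$$
\varphi_T=T^{-1-1/q},\qquad\vartheta_u=\vartheta+\varphi_Tu,\qquad
F_{u,v}(t)=S(\vartheta_ut)-S(\vartheta_vt),
$$
$$
M_T(u)=\int_0^T\frac{F_{u,0}(t)}{\sigma(X_t)}\,\dd W_t,\qquad
Q_T(u,v)=\int_0^TF_{u,v}(t)^2g(X_t)\,\dd t .
$$
Under $\Pb_\vartheta$ we have
$$
\ln Z_T(u)=M_T(u)-\tfrac12Q_T(u,0),
$$
and $Q_T(u,v)$ is the quadratic variation of $M_T(u)-M_T(v)$. Note that
$\sqrt{Q_T}$ satisfies the triangle inequality. In each case we shall verify,
with a suitable $\gamma=\gamma(\vartheta)>0$, the two properties
\begin{gather}
c\min\big(T,|u-v|^q\big)\le Q_T(u,v)\le C|u-v|^q,\qquad u,v\in\UU_T,
\label{Q1}\\
\sup_{\vartheta\in\KK}\Ex_\vartheta\big|Q_T(u,v)-\gamma^2|u-v|^q\big|\to0,
\qquad u,v\in\RR. \label{Q2}
\end{gather}

To describe the limits, let $Y$ be the continuous centered Gaussian process with
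$Y(0)=0$ and $\Ex(Y(u)-Y(v))^2=|u-v|^q$. Put
$$
Z(u)=\exp\left\{\gamma Y(u)-\frac{\gamma^2}2|u|^q\right\},\qquad
\hat u=\mathop{\rm argmax}_{u\in\RR}Z(u),\qquad
\tilde u=\frac{\int_\RR uZ(u)\,\dd u}{\int_\RR Z(u)\,\dd u}.
$$
The point of maximum is almost surely unique (fact (c) in Section 3). As in
\cite{HK12}, an estimator $\vartheta_T^\star$ is called asymptotically efficient
if, for each $\vartheta_0\in\Theta$,
\begin{equation}\label{eff}
\lim_{\delta\to0}\lim_{T\to\infty}\sup_{|\vartheta-\vartheta_0|\le\delta}
\varphi_T^{-2}\,\Ex_\vartheta|\vartheta_T^\star-\vartheta|^2
=\Ex_{\vartheta_0}\tilde u^2 .
\end{equation}

\subsection{Smooth trend}

{\bf B.} {\it The signal $S$ has a continuous derivative $\dot S$, which does
not vanish identically.}
\medskip

Here $q=2$, and $\gamma^2$ is the Fisher information
$$
{\rm I}(\vartheta)=\frac13\int_0^1\dot S(s)^2\,m_\vartheta(s)\,\dd s .
$$
Since $Y(u)=uY(1)$, both $\hat u$ and $\tilde u$ are equal to
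$\zeta=Y(1)/\gamma\sim{\cal N}(0,{\rm I}(\vartheta)^{-1})$. The right side of
\eqref{eff} is thus the H\'ajek--Le Cam bound ${\rm I}(\vartheta_0)^{-1}$.

\begin{theorem}[\cite{HK12}]\label{T1}
Under {\bf A} and {\bf B} the following holds, uniformly on compacts
$\KK\subset\Theta$.
\begin{itemize}
\item The MLE and the BE are consistent.
\item $T^{3/2}(\hat\vartheta_T-\vartheta)\Longrightarrow\zeta$ and
$T^{3/2}(\tilde\vartheta_T-\vartheta)\Longrightarrow\zeta$.
\item For every $p>0$, both
$T^{3p/2}\Ex_\vartheta|\hat\vartheta_T-\vartheta|^p$ and
$T^{3p/2}\Ex_\vartheta|\tilde\vartheta_T-\vartheta|^p$ tend to
$\Ex_\vartheta|\zeta|^p$.
\item Both estimators satisfy \eqref{eff}.
\end{itemize}
\end{theorem}

{\bf Proof.} Smoothness is needed only in Lemma \ref{L1}. The rest of the proof
is written for both values of $q$.

\begin{lemma}\label{L1}
Under {\bf A} and {\bf B}, properties \eqref{Q1} and \eqref{Q2} hold with $q=2$
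and $\gamma^2={\rm I}(\vartheta)$.
\end{lemma}
{\bf Proof.} The lower bound in \eqref{Q1} is given by Lemma \ref{L5} in
Section 3. The upper bound follows from $|F_{u,v}(t)|\le CT^{-1/2}|u-v|$,
$t\le T$. Since $\dot S$ is uniformly continuous and $T\varphi_T\to0$, the mean
value theorem gives
$F_{u,v}(t)=(u-v)T^{-3/2}\,t\,[\dot S(\vartheta t)+o(1)]$ uniformly in
$t\le T$. Hence
$$
Q_T(u,v)=\frac{(u-v)^2}{T^3}\int_0^Tt^2\,\dd A_t+o(1),\qquad
A_t=\int_0^t\dot S(\vartheta s)^2g(X_s)\,\dd s .
$$
By {\bf A4}, $A_t/t\to3\gamma^2$. An integration by parts (Lemma \ref{L6}) now
gives \eqref{Q2}. \qed

Let $J\subset\UU_T$ be an interval of length at most $2$. By \eqref{Q1} and the
Burkholder--Davis--Gundy inequality,
$\Ex_\vartheta|M_T(u)-M_T(v)|^p\le C_p|u-v|^{p/2}$ for $u,v\in J$. By
Kolmogorov's criterion (fact (b) in Section 3), $M_T$ has a continuous version,
and for every $p>0$, uniformly in $J$,
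\begin{equation}\label{hol}
\Ex_\vartheta H_J^p\le C_p,\qquad\mbox{where}\quad
H_J=\sup_{u\ne v\in J}\frac{|M_T(u)-M_T(v)|}{|u-v|^{1/4}} .
\end{equation}
Moreover, by the triangle inequality,
\begin{equation}\label{tri}
\big|\sqrt{Q_T(u,0)}-\sqrt{Q_T(v,0)}\big|\le C|u-v|^{q/2}.
\end{equation}
So $Z_T$ has a continuous version. As all the laws of $X^T$ are equivalent, so
has $L(\cdot,X^T)$. We continue $\ln Z_T$ by constants outside $\UU_T$ and regard
it as an element of the space ${\cal C}(\RR)$ with locally uniform convergence.

\begin{lemma}\label{L2}
The function $\gamma(\cdot)$ is continuous on $\KK$. Along any sequence with
$T\to\infty$ and $\vartheta\to\vartheta_0$ in $\KK$, we have
$\ln Z_T\Longrightarrow\ln Z$ in ${\cal C}(\RR)$, where $Z$ is defined with
$\gamma=\gamma(\vartheta_0)$.
\end{lemma}
{\bf Proof.} The likelihood is continuous in the parameter, so
$\Ex_\vartheta g(X_t)$ is continuous in $\vartheta$ by Scheff\'e's lemma. The
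signal is bounded and continuous outside a discrete set. By dominated
convergence,
$\Ex_\vartheta Q_T(1,0)=\int_0^TF_{1,0}(t)^2\,\Ex_\vartheta g(X_t)\,\dd t$ is
continuous in $\vartheta$. By \eqref{Q2} it converges uniformly to $\gamma^2$,
which is therefore continuous.

The finite-dimensional limits follow from the usual exponential martingale
argument. A linear combination $N_T=\sum_j\lambda_jM_T(u_j)$ is a stochastic
integral with quadratic variation
$$
V_T=\frac12\sum_{j,k}\lambda_j\lambda_k
\big[Q_T(u_j,0)+Q_T(u_k,0)-Q_T(u_j,u_k)\big].
$$
By \eqref{Q1} and \eqref{Q2}, $V_T$ is bounded by a constant and converges in
probability to the variance $V$ of $\gamma\sum_j\lambda_jY(u_j)$. Since
$\Ex_\vartheta e^{iN_T+V_T/2}=1$,
$$
\big|\Ex_\vartheta e^{iN_T}-e^{-V/2}\big|
\le\Ex_\vartheta\big|1-e^{(V_T-V)/2}\big|\to0 .
$$
The processes $M_T$ are tight by \eqref{hol} and $M_T(0)=0$, so
$M_T\Longrightarrow\gamma Y$. Finally, \eqref{Q2} and the equicontinuity
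\eqref{tri} show that $Q_T(u,0)\to\gamma^2|u|^q$ locally uniformly, in
probability. \qed

\begin{lemma}\label{L3}
There are a constant $a>0$ and random variables $\xi_T\ge0$, with
$\Ex_\vartheta\xi_T^p\le C_p$ for every $p>0$, such that
\begin{equation}\label{env}
\ln Z_T(u)\le\xi_T-2a|u|^{1/2}\ \mbox{ on }\UU_T,\qquad
\ln Z_T(u)\ge-\xi_T\ \mbox{ on }[-1,1].
\end{equation}
\end{lemma}
{\bf Proof.} On $\UU_T$ we have $|u|\le(\beta-\alpha)T^2$. Hence \eqref{Q1}
gives $\frac14Q_T(u,0)\ge3a(|u|^{1/2}-1)$ for some $a>0$. The intervals
$J_n=[n-1,n+1]\cap\UU_T$, with integer $n\in\UU_T$, cover $\UU_T$. Put
$$
\eta_n=H_{J_n}+\big(M_T(n)-\tfrac18Q_T(n,0)\big)_+ .
$$
From \eqref{hol} and the identity
$\Ex_\vartheta\exp\{\frac14M_T(n)-\frac1{32}Q_T(n,0)\}=1$ we get
$\Ex_\vartheta\eta_n^p\le C_p$ for all $n$. For $u\in J_n$, \eqref{tri} gives
$Q_T(n,0)\le2Q_T(u,0)+C$, and so
\begin{align*}
\ln Z_T(u)&\le\eta_n+\tfrac18Q_T(n,0)-\tfrac12Q_T(u,0)
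\le\eta_n+C-\tfrac14Q_T(u,0)\\
&\le C+\big(\eta_n-a|n|^{1/2}\big)-2a|u|^{1/2}.
\end{align*}
On $J_0=[-1,1]$ we also have $\ln Z_T(u)\ge-\eta_0-C$. Thus \eqref{env} holds
with $\xi_T=C+\max_n(\eta_n-a|n|^{1/2})$. Its moments are bounded because
$$
\sum_{n\ne0}\Ex_\vartheta\big(\eta_n-a|n|^{1/2}\big)_+^p
\le\sum_{n\ne0}\frac{\Ex_\vartheta\eta_n^{p+4}}{a^4n^2}\le C_p .
$$
\qed

We now turn to the normalized errors
$\hat u_T=(\hat\vartheta_T-\vartheta)/\varphi_T$ and
$\tilde u_T=(\tilde\vartheta_T-\vartheta)/\varphi_T$. They satisfy
\begin{equation}\label{est}
Z_T(\hat u_T)=\max_{\UU_T}Z_T,\qquad
\tilde u_T=\frac{\int_{\UU_T}uZ_T(u)\pi(\vartheta_u)\,\dd u}
{\int_{\UU_T}Z_T(u)\pi(\vartheta_u)\,\dd u}.
\end{equation}

{\it Moments.} Since $\ln Z_T(\hat u_T)\ge\ln Z_T(0)=0$, \eqref{env} gives
$|\hat u_T|\le\xi_T^2/(4a^2)$. For the BE, note first that
$$
\int_{\UU_T}(1+|u|)\,e^{-a|u|^{1/2}}\pi(\vartheta_u)\,\dd u\le C .
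$$
Indeed, $\pi$ is bounded on some $\delta$-neighbourhood of $\KK$, which settles
the range $|u|\le\delta/\varphi_T$. On the remaining range
$(1+|u|)e^{-a|u|^{1/2}}\le C\varphi_T$, while
$\int\pi(\vartheta_u)\,\dd u=1/\varphi_T$. Therefore \eqref{env} yields, for all
$R\ge0$,
\begin{equation}\label{tail}
\int_{\UU_T\cap\{|u|>R\}}(1+|u|)\,Z_T(u)\pi(\vartheta_u)\,\dd u
\le Ce^{\xi_T-a\sqrt R}.
\end{equation}
It also shows that the denominator in \eqref{est} is at least $ce^{-\xi_T}$.
Hence $|\tilde u_T|\le R+Ce^{2\xi_T-a\sqrt R}$. Taking $\sqrt R=2\xi_T/a$, we
arrive at
\begin{equation}\label{mom}
|\hat u_T|+|\tilde u_T|\le C(1+\xi_T^2).
\end{equation}
So all moments of both errors are bounded.

{\it Limits.} Take a sequence with $T\to\infty$ and $\vartheta\to\vartheta_0$ in
$\KK$. The vectors $(\ln Z_T,\xi_T,\hat u_T,\tilde u_T)$ are tight in
${\cal C}(\RR)\times\RR^3$. Consider any subsequence along which they converge
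in law. By Skorokhod's representation we may suppose that they converge almost
surely; the relations \eqref{env}--\eqref{tail} concern only their joint law and
remain valid. On almost every path, $Z_T\to Z$ locally uniformly and $\xi_T$
stays bounded, so that $Z$ inherits the upper bound in \eqref{env}.

Passing to the limit in $Z_T(\hat u_T)\ge Z_T(u)$, we see that $\lim\hat u_T$
maximizes $Z$, and so equals $\hat u$. In the ratio \eqref{est},
$\pi(\vartheta_u)\to\pi(\vartheta_0)>0$ locally uniformly, and by \eqref{tail}
the tails of both integrals are uniformly small. So $\tilde u_T\to\tilde u$. It
follows that $(\hat u_T,\tilde u_T)\Longrightarrow(\hat u,\tilde u)$ along the
whole sequence.

{\it Conclusion.} Let $w$ be a continuous function on $\RR^2$ of polynomial
growth. By \eqref{mom} the variables $w(\hat u_T,\tilde u_T)$ are uniformly
integrable, so
$\Ex_\vartheta w(\hat u_T,\tilde u_T)\to\Ex_{\vartheta_0}w(\hat u,\tilde u)$
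along every such sequence. The limit is continuous in $\vartheta_0$. Indeed,
$\gamma$ is continuous, and by self-similarity of $Y$ the vector
$\gamma^{2/q}(\hat u,\tilde u)$ has a fixed law, with finite moments. Since
$\KK$ is compact,
\begin{equation}\label{fin}
\sup_{\vartheta\in\KK}\big|\Ex_\vartheta w(\hat u_T,\tilde u_T)
-\Ex_\vartheta w(\hat u,\tilde u)\big|\to0 .
\end{equation}
This contains the uniform convergence of laws and of moments, and hence uniform
consistency. Taking $w(x,y)=y^2$ and using the continuity of
$\Ex_\vartheta\tilde u^2$, we get \eqref{eff} for the BE. If $q=2$, then
$\hat u=\tilde u$, and $w(x,y)=x^2$ gives \eqref{eff} for the MLE as well.
Theorem \ref{T1} is proved. \qed

\subsection{Discontinuous trend}

{\bf C.} {\it For some $\tau_*\in(0,1)$, the signal $S$ is continuously
differentiable outside the set $\tau_*+{\mathbb Z}$, with $\dot S$ integrable
over a period, and it has a jump $r=S(\tau_*+)-S(\tau_*-)\ne0$.}
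\medskip

In \cite{HK12} the derivative is tacitly taken to be bounded: this is used in
the proof of Lemma 5 there, and is assumed in \cite[(H0$'$)]{HK11}.
Integrability is a weaker requirement. We return to this point in Section 4.

Now $q=1$, the process $Y$ is a two-sided Wiener process, and
$$
\gamma^2=\frac{r^2}2\,m_\vartheta(\tau_*)
=r^2\int_\RR\frac{f_\vartheta(\tau_*/\vartheta,x)}{2\sigma(x)^2}\,\dd x .
$$
This is the constant of \cite{HK12}. As in the calculation given there, the
density is evaluated at the time $\tau_*/\vartheta$ at which the trend jumps.
It is known that $\Ex_\vartheta\hat u^2=26\,\gamma^{-4}$ \cite{Ter} and
$\Ex_\vartheta\tilde u^2=16\,\gamma^{-4}\sum_{n\ge1}n^{-3}\approx
19.2\,\gamma^{-4}$ \cite{RS}, so $\hat u$ and $\tilde u$ have different laws.

\begin{theorem}[\cite{HK12}]\label{T2}
Under {\bf A} and {\bf C} the following holds, uniformly on compacts
$\KK\subset\Theta$.
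\begin{itemize}
\item The MLE and the BE are consistent.
\item $T^2(\hat\vartheta_T-\vartheta)\Longrightarrow\hat u$ and
$T^2(\tilde\vartheta_T-\vartheta)\Longrightarrow\tilde u$.
\item For every $p>0$,
$$
T^{2p}\,\Ex_\vartheta|\hat\vartheta_T-\vartheta|^p\to\Ex_\vartheta|\hat u|^p,
\qquad
T^{2p}\,\Ex_\vartheta|\tilde\vartheta_T-\vartheta|^p\to\Ex_\vartheta|\tilde u|^p.
$$
\item The BE satisfies \eqref{eff}.
\end{itemize}
\end{theorem}

{\bf Proof.} We only have to replace Lemma \ref{L1}.

\begin{lemma}\label{L4}
Under {\bf A} and {\bf C}, properties \eqref{Q1} and \eqref{Q2} hold with $q=1$
and $\gamma^2=r^2m_\vartheta(\tau_*)/2$.
\end{lemma}
{\bf Proof.} The lower bound in \eqref{Q1} is again given by Lemma \ref{L5}. Let
$u>v$ and $F=F_{u,v}$. We may take $S$ right-continuous. Its total variation
measure $\nu$ is periodic and locally finite, and
$|F(t)|\le\nu((\vartheta_vt,\vartheta_ut])$. By Fubini's theorem,
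\begin{equation}\label{l1}
\int_0^T|F(t)|\,\dd t\le\int_{[0,\beta T]}
\Big(\frac s{\vartheta_v}-\frac s{\vartheta_u}\Big)\nu(\dd s)
\le CT^2(\vartheta_u-\vartheta_v)=C(u-v).
\end{equation}
As $F$ and $g$ are bounded, this gives the upper bound in \eqref{Q1}.

Now fix $u>v$. The function $S(s)-r\lfloor s-\tau_*\rfloor$ is continuous and has
periodic increments, so it is uniformly continuous. Since
$(\vartheta_u-\vartheta_v)T\to0$, we get $F=G+o(1)$ uniformly on $[0,T]$, where
$$
G=r\sum_{0\le k\le\beta T}\1_{I_k},\qquad
I_k=\Big[\frac{\tau_*+k}{\vartheta_u},\frac{\tau_*+k}{\vartheta_v}\Big).
$$
Put $t_k=(\tau_*+k)/\vartheta$. Uniformly in $k\le\beta T$, the interval $I_k$
lies within $O(1/T)$ of $t_k$, and
$$
|I_k|=\frac{(u-v)\,t_k}{\vartheta T^2}+O(T^{-3}).
$$
In particular, these intervals are disjoint and their total length is $O(1)$.
By \eqref{l1}, $\int_0^T|F^2-G^2|\,\dd t\le o(1)\int_0^T(|F|+|G|)\,\dd t=o(1)$.
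The endpoint $T$ affects at most one interval, and so
\begin{equation}\label{sum}
Q_T(u,v)=r^2\sum_{t_k\le T}\int_{I_k}g(X_t)\,\dd t+o(1).
\end{equation}

The intervals are so short that a crude bound lets us replace $X_t$ by $X_{t_k}$
on $I_k$. By {\bf A1} and {\bf A2},
$2x[S(\vartheta t)+b(x)]+\sigma(x)^2\le C$ for all $t$ and $x$. It\^o's formula,
with localization and Fatou's lemma, gives
$\Ex_\vartheta(X_t^2\,|\,X_0)\le X_0^2+Ct$. The trend grows at most linearly and
$\sigma$ is bounded. Hence, for $t\in I_k$ and $t_k\le T$,
\begin{align*}
\Ex_\vartheta\big(|X_t-X_{t_k}|\;\big|\,X_0\big)
&\le C\big(|X_0|+\sqrt T\big)|t-t_k|+C|t-t_k|^{1/2}\\
&\le(1+|X_0|)\,O(T^{-1/2}).
\end{align*}
Since $g$ is bounded and Lipschitz,
$\Ex_\vartheta|g(X_t)-g(X_{t_k})|=o(1)$ uniformly in such $t$ and $k$. Thus
\eqref{sum} becomes, with an error that is $o(1)$ in $L^1(\Pb_\vartheta)$,
$$
Q_T(u,v)=\frac{u-v}{T^2}\int_0^Tt\,\dd A_t+o(1),\qquad
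A_t=\frac{r^2}\vartheta\sum_{t_k\le t}g(X_{t_k}).
$$
The last sum has $\vartheta t+O(1)$ terms, so by {\bf A4}
$A_t/t\to r^2m_\vartheta(\tau_*)=2\gamma^2$. Lemma \ref{L6} gives \eqref{Q2}.
\qed

The part of Section 2.1 that follows Lemma \ref{L1} now applies with $q=1$. It
yields \eqref{fin} and, for the BE, \eqref{eff}. Theorem \ref{T2} is proved.
\qed

\section{Auxiliary results}

{\bf Two lemmas.} The first lemma gives the lower bound in \eqref{Q1} in both
cases, because $g\ge c$ and $T(T\varphi_T)^q=1$.

\begin{lemma}\label{L5}
Let the $1$-periodic signal $S$ satisfy {\bf B} $(q=2)$ or {\bf C} $(q=1)$. For
large $T$ and all $\alpha\le\theta<\theta'\le\beta$,
$$
\int_0^T[S(\theta t)-S(\theta't)]^2\,\dd t\ge
cT\min\big(1,T(\theta'-\theta)\big)^q .
$$
\end{lemma}
{\bf Proof.} We may suppose that the least period $\ell$ of $S$ is $1$. Under
{\bf C} this is forced by the jumps. Under {\bf B}, replace $S(s)$ by
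$S(\ell s)$ and divide $\alpha,\beta,\theta,\theta'$ by $\ell$. The function
$$
D(h)=\int_0^1[S(s+h)-S(s)]^2\,\dd s
$$
is then continuous, even, $1$-periodic, and positive outside the integers. Let
$h\downarrow0$. Under {\bf B}, $D(h)/h^2\to\int_0^1\dot S(s)^2\dd s>0$. Under
{\bf C}, the range $\tau_*-h<s<\tau_*$ alone contributes $(r^2+o(1))h$. Hence
$D(h)\ge c\|h\|^q$ for all $h$, where $\|h\|$ is the distance from $h$ to the
nearest integer.

Put $F(t)=S(\theta t)-S(\theta't)$, $\varepsilon=1-\theta/\theta'$ and
$N=\lfloor\alpha T/2\rfloor$. For an integer $k$ with $1\le k\le N$, the shift of
time by $k/\theta'$ leaves $S(\theta't)$ unchanged, so
$$
F(t+k/\theta')-F(t)=S(\theta t-k\varepsilon)-S(\theta t).
$$
Square this and integrate over $[0,N/\theta]$. Since $N/\theta+k/\theta'\le T$,
we get
$$
4\int_0^TF(t)^2\,\dd t\ge\frac N\theta\,D(k\varepsilon)
\ge cT\,\|k\varepsilon\|^q .
$$
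If $\varepsilon>1/2$, take $k=1$; then
$\|k\varepsilon\|=\theta/\theta'\ge\alpha/\beta$. Otherwise take
$k=\min(N,\lfloor1/(2\varepsilon)\rfloor)$; then
$$
\|k\varepsilon\|=k\varepsilon\ge\min(N\varepsilon,1/4)
\ge c\min\big(1,T(\theta'-\theta)\big).
$$
\qed

\begin{lemma}\label{L6}
Let $A_t$ be nondecreasing and right-continuous, with $A_0=0$ and
$A_t\le C(1+t)$. If $A_t/t\to\lambda(\vartheta)$ in probability, uniformly on
$\KK$, then
$$
\sup_{\vartheta\in\KK}\Ex_\vartheta\left|\frac1{T^{q+1}}\int_0^Tt^q\,\dd A_t
-\frac{\lambda(\vartheta)}{q+1}\right|\to0 .
$$
\end{lemma}
{\bf Proof.} Put $R_t=A_t-\lambda(\vartheta)t$. The ratio $R_t/(1+t)$ is bounded
and tends to zero in probability, uniformly on $\KK$. Hence
$\sup_{t\le T}\Ex_\vartheta|R_t|=o(T)$. It follows that
$$
\int_0^Tt^q\,\dd R_t=T^qR_T-q\int_0^Tt^{q-1}R_t\,\dd t
$$
has mean absolute value $o(T^{q+1})$. \qed

{\bf Classical facts.} Apart from Girsanov's and It\^o's formulas and the basic
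theorems on convergence of measures (Scheff\'e, Prokhorov, Skorokhod), we have
used the following.

\begin{itemize}
\item[(a)] Let $N=\int_0^T\psi_t\,\dd W_t$, and suppose that
$V=\int_0^T\psi_t^2\,\dd t$ is at most a constant $v$. Then
$\Ex|N|^p\le C_pv^{p/2}$ for $p>0$, and $\Ex\exp\{zN-z^2V/2\}=1$ for every
complex $z$ \cite[Sections IV.3, IV.4 and VIII.1]{RY}.

\item[(b)] Let $p>4$. If a process $M$ on an interval of length at most $2$
satisfies $\Ex|M(u)-M(v)|^p\le B|u-v|^{p/2}$, then it has a version whose
H\"older seminorm of order $1/4$ has $p$-th moment at most $C_pB$
\cite[Theorem I.2.1 and its proof]{RY}.

\item[(c)] If a continuous Gaussian process on $\RR$ has increments of nonzero
variance between distinct points, then almost surely it attains its supremum at
no more than one point \cite[Lemma 2.6]{KP}. This applies to $\ln Z$.
\end{itemize}

\section{Discussion}

{\bf Comparison of the proofs.} The table lists the results on which
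\cite{HK12} relies, together with what takes their place here.

\begin{center}
\small
\begin{tabular}{p{6.2cm}|p{6.2cm}}
Used in \cite{HK12} & Replaced by\\ \hline
Theorems 1.1 and 1.2 of \cite{HK11}, proved with Harris chains of path segments
and an exponential inequality for fluctuations &
Lemmas \ref{L1}, \ref{L2}, \ref{L4} and \ref{L6}; the fluctuations are handled
by $\Ex(X_t^2\,|\,X_0)\le X_0^2+Ct$\\[4pt]
Lemma 1.13 of \cite{Kut04}, followed by two computations of moments of
increments of $Z_T^{1/2}$ and $Z_T^{1/4}$ &
The upper bound in \eqref{Q1} and fact (a)\\[4pt]
Lemma 3.5.3 of \cite{IH81} and Lemma 5.7 of \cite{Kut98} &
One shift of time (Lemma \ref{L5})\\[4pt]
Theorems 1.10.1, 1.10.2, 3.1.1, 3.1.3 and 3.2.1 of \cite{IH81} &
The envelope \eqref{env} and the pathwise argument after it
\end{tabular}
\end{center}

Two further points are settled along the way. Theorem 1.1 of \cite{HK11} is
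stated for signals with two continuous derivatives, whereas Lemma \ref{L1} needs
only the one derivative granted by {\bf B}. Also, Lemma \ref{L2} proves the
continuity of $\gamma(\cdot)$, which is needed to pass from the convergence of
moments to \eqref{eff}.

\bigskip

{\bf On condition C.} Some control of $\dot S$ near the jump is needed for $Z_T$
to converge to $Z$. Suppose that $S(\tau_*+x)=S(\tau_*+)+x\sin(x^{-5})$ for small
$x>0$. For $x\in[h^{1/6},2h^{1/6}]$ a shift by $h$ changes the phase $x^{-5}$ by
about $5hx^{-6}\in[5/64,5]$, and integration over this range gives
$D(h)\ge ch^{1/2}$ for small $h>0$. With $\varphi_T=T^{-2}$ and fixed $u\ne0$,
the proof of Lemma \ref{L5} then yields $Q_T(u,0)\ge c(T|u|)^{1/2}$. Hence
$Z_T(u)\to0$ in probability: the oscillations carry more information about the
frequency than the jump does.

\begin{thebibliography}{99}

\bibitem{Hol} S. Holbach, Local asymptotic normality for shape and periodicity
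in the drift of a time inhomogeneous diffusion, arXiv:1610.04093 (2016).

\bibitem{HK11} R. H\"opfner and Yu. A. Kutoyants, Estimating a periodicity
parameter in the drift of a time inhomogeneous diffusion, {\it Math. Methods
Statist.} {\bf 20} (2011), 58--74. Numbering as in arXiv:1010.5105.

\bibitem{HK12} R. H\"opfner and Yu. A. Kutoyants, On frequency estimation for a
periodic ergodic diffusion process, {\it Probl. Inf. Transm.} {\bf 48} (2012),
127--141. Numbering as in arXiv:1108.5314.

\bibitem{HL} R. H\"opfner and E. L\"ocherbach, On some ergodicity properties for
time inhomogeneous Markov processes with $T$-periodic semigroup,
arXiv:1012.4916 (2010).

\bibitem{IH81} I. A. Ibragimov and R. Z. Khasminskii, {\it Statistical
Estimation. Asymptotic Theory}, Springer, New York, 1981.

\bibitem{KP} J. Kim and D. Pollard, Cube root asymptotics, {\it Ann. Statist.}
{\bf 18} (1990), 191--219.

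\bibitem{Kut98} Yu. A. Kutoyants, {\it Statistical Inference for Spatial Poisson
Processes}, Springer, New York, 1998.

\bibitem{Kut04} Yu. A. Kutoyants, {\it Statistical Inference for Ergodic
Diffusion Processes}, Springer, London, 2004.

\bibitem{Nis} Y. Nishiyama, Moment convergence of $M$-estimators, {\it Statist.
Neerlandica} {\bf 64} (2010), 505--507.

\bibitem{RY} D. Revuz and M. Yor, {\it Continuous Martingales and Brownian
Motion}, 3rd ed., Springer, Berlin, 1999.

\bibitem{RS} H. Rubin and K.-S. Song, Exact computation of the asymptotic
efficiency of maximum likelihood estimators of a discontinuous signal in a
Gaussian white noise, {\it Ann. Statist.} {\bf 23} (1995), 732--739.

\bibitem{Ser} P. Serra, A semi-parametric Bernstein--von Mises theorem at rate
$n^{-3/2}$ for frequency estimation, arXiv:2611.00821 (2026).

\bibitem{Ter} A. S. Terent'yev, Probability distribution of a time location of
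an absolute maximum at the output of a synchronized filter, {\it Radiotekhnika i
Elektronika} {\bf 13} (1968), 652--657.

\bibitem{Yos} N. Yoshida, Polynomial type large deviation inequalities and
quasi-likelihood analysis for stochastic differential equations, {\it Ann. Inst.
Statist. Math.} {\bf 63} (2011), 431--479.

\end{thebibliography}

\end{document}
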